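\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Updating Density Matrices:\\ An Axiomatic Derivation of the Sandwiched R\'enyi Entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find all twice continuously differentiable entropies for updating finite-dimensional density matrices of full rank that select a unique posterior and obey three axioms. The axioms are additivity over blocks, invariance under changes of basis and of scale, and consistency for subsystems known to be independent, with mixtures of product states admitted as candidates. Up to trivial terms, the solutions are the sandwiched R\'enyi entropies of real order $\alpha\neq0$, with Umegaki's entropy at $\alpha=1$. No data processing inequality is assumed. Within this family, thermal equilibrium selects Umegaki's entropy, while among the positive orders L\"uders' rule selects the fidelity. No member reproduces both.
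\end{abstract}

\section{Introduction}

The method of maximum relative entropy (ME) passes from a prior to a posterior by ranking the candidates that the new information allows \cite{SJ,Skilling}. Caticha and Giffin \cite{CG} justified its logarithmic entropy in two steps. First, locality, coordinate invariance and consistency for subsystems known to be independent leave a single line of entropies. This is the R\'enyi family of Karbelkar \cite{Karbelkar} and Uffink \cite{Uffink}, labeled by a parameter $\eta$. Second, the success of statistical mechanics picks the point $\eta=0$.

For density matrices both steps seem to fail. Each classical R\'enyi entropy has many quantum versions, among them the Petz \cite{Petz}, sandwiched \cite{ML,WWY} and $\alpha$-$z$ \cite{AD} families, and the quantum form of R\'enyi's axioms given in \cite{ML} does not choose among them. Roy \cite{Roy} has recently classified all versions of positive order that are additive and obey data processing. The class is large at every finite order, even when additivity over blocks is imposed. Jaynes' derivation of the Gibbs state \cite{Jaynes} does not decide the matter either. It starts from a uniform prior, where the entropy of Umegaki \cite{Umegaki} and that of Belavkin and Staszewski \cite{BS} coincide.

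Our main result is that both steps succeed once the consistency axiom admits \emph{mixtures} of independent preparations. For commuting variables this change makes no difference to the outcome. For density matrices it removes all the freedom of operator ordering. We consider twice continuously differentiable entropies, in finite dimensions and at full rank, that select a unique posterior. Among these, the three axioms allow exactly one entropy for each $\eta\neq-1$, namely the sandwiched entropy of order $\alpha=\eta+1$, and none for $\eta=-1$. Thermal equilibrium then selects Umegaki's entropy for all priors.

The familiar characterization of the sandwiched divergence is an extremal one: for $\alpha\geq1/2$ it is the smallest additive quantum version that obeys data processing \cite{Tomamichel}. The characterizations of Umegaki's entropy in \cite{Matsumoto,WGE,Gour} also assume data processing or something stronger. We assume no monotonicity under channels, no formula for the entropy of a product, and no classical R\'enyi form. The closest work on updating is that of Vanslette \cite{Vanslette}, who reached Umegaki's entropy from a stronger independence axiom, one that already excludes every classical $\eta\neq0$. First-order optimality conditions have been used to decide when \emph{particular} divergences remain additive after minimization over convex sets \cite{RTT,BRT}. The easy half of our theorem is an argument of that kind. The new half is the converse, in which the entropy is unknown.

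Our second aim is to see what becomes of the other result of \cite{CG}, the agreement between ME and Bayes' rule. We find that the quantum counterpart of Bayes' rule, due to L\"uders \cite{Luders}, requires a different value of $\eta$ from the one required by thermodynamics.

\section{Entropy as a tool for updating density matrices}

All Hilbert spaces are complex and of finite dimension. A \emph{state} is a positive definite operator of unit trace, and a \emph{constraint} is a nonempty compact convex set of states. We wish to update a prior state $\sigma$ to a posterior that lies in a given constraint $C$.

By an \emph{entropy} we mean a real function $S[\rho,\sigma]$ of two positive definite operators on the same space, defined in every dimension, with two properties:

\begin{itemize}
\item[(a)] $S$ is twice continuously differentiable in $(\rho,\sigma)$.
\item[(b)] For every state $\sigma$ and every constraint $C$, the function $S[\,\cdot\,,\sigma]$ has exactly one maximizer in $C$. This maximizer is the posterior.
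\end{itemize}

\noindent Arbitrary traces are allowed in $S$ so that we can speak of the blocks of a state. The first two axioms are those of \cite{CG}. We adopt them in the functional form in which they are used there.

\medskip\noindent\textbf{Axiom 1: Locality.} \emph{Orthogonal blocks contribute separately,}
\begin{equation}
S[\rho\oplus\rho',\sigma\oplus\sigma']=S[\rho,\sigma]+S[\rho',\sigma']~.
\end{equation}

\noindent\textbf{Axiom 2: Coordinate invariance.} \emph{For every unitary $V$ and every $t>0$,}
\begin{equation}
S[V\rho V^\dagger,V\sigma V^\dagger]=S[\rho,\sigma]\quad\text{and}\quad S[t\rho,t\sigma]=t\,S[\rho,\sigma]~.
\end{equation}

\noindent The factor $t$ plays the part of a Jacobian. When $\rho$ and $\sigma$ commute and have eigenvalues $p_k$ and $\sigma_k$, the two axioms give the classical expression $\sum_k\sigma_k\Phi(p_k/\sigma_k)$ with an unknown function $\Phi$. They do not tell us how to evaluate $S$ when $\rho$ and $\sigma$ do not commute.

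\section{The independence axiom}

Consider two systems with priors $\sigma_1$ and $\sigma_2$. Suppose we learn that they were prepared independently, the first in some state of $C_1$ and the second in some state of $C_2$. Every product $\tau_1\otimes\tau_2$ with $\tau_i\in C_i$ agrees with this information. Someone who is unsure which product was prepared describes the pair by a mixture of them. The candidates are therefore
\begin{equation}
C_1\boxtimes C_2=\text{convex hull of }\{\tau_1\otimes\tau_2:\tau_1\in C_1,\ \tau_2\in C_2\}~.
\end{equation}
This set is again a constraint. It is the standard way to combine sets of probabilities for independent systems, and is known as strong independence \cite{CMW}.

\medskip\noindent\textbf{Axiom 3: Consistency for independent subsystems.} \emph{If $C_i$ updates $\sigma_i$ to $\rho_i$ for $i=1,2$, then $C_1\boxtimes C_2$ updates $\sigma_1\otimes\sigma_2$ to $\rho_1\otimes\rho_2$.}

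\medskip\noindent In strength this lies between the two independence axioms discussed in \cite{CG}. Their old axiom lets every joint state with admissible marginals compete, however it is correlated. Their new axiom lets only products compete. The latter is too weak for density matrices, because every divergence that is additive on products satisfies it.

The entropies that survive Axiom 3 are the following. For $\eta\neq0,-1$ let
\begin{equation}
S_\eta[\rho,\sigma]=\frac{\tr\rho-\tr(\sigma^\gamma\rho\,\sigma^\gamma)^{\eta+1}}{\eta(\eta+1)}~,\qquad \gamma=-\frac{\eta}{2(\eta+1)}~,\label{Seta}
\end{equation}
and let
\begin{equation}
S_0[\rho,\sigma]=-\tr\rho\,(\log\rho-\log\sigma)~.
\end{equation}
For $\eta>-1$, maximizing $S_\eta$ over states is the same as minimizing the sandwiched R\'enyi divergence of order $\eta+1$.

\medskip\noindent\textbf{Theorem.} \emph{An entropy, in the sense of (a) and (b), satisfies Axioms 1--3 if and only if}
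\begin{equation}
S[\rho,\sigma]=c\,S_\eta[\rho,\sigma]+a\tr\rho+a'\tr\sigma\label{main}
\end{equation}
\emph{for real constants $\eta\neq-1$, $c>0$, $a$ and $a'$ that are the same in all dimensions.}

\subsubsection*{Proof that the axioms hold for $S_\eta$}

Smoothness and Axioms 1 and 2 are clear from the formulas. The trace of a strictly concave function of a Hermitian matrix is strictly concave. Hence $S_\eta$ is strictly concave in $\rho$, which gives (b).

For $\eta\neq0$ the gradient of $S_\eta$ in $\rho$ is a constant minus $b/\eta$, where
\begin{equation}
b(\rho,\sigma)=\sigma^\gamma(\sigma^\gamma\rho\,\sigma^\gamma)^\eta\sigma^\gamma~.\label{bsand}
\end{equation}
Thus $\rho_i\in C_i$ is the posterior exactly when $\eta\tr\tau b_i\geq\eta\tr\rho_ib_i$ for all $\tau\in C_i$, where $b_i=b(\rho_i,\sigma_i)$. All these traces are positive, so the inequalities for $i=1,2$ can be multiplied. Since $b(\rho_1\otimes\rho_2,\sigma_1\otimes\sigma_2)=b_1\otimes b_2$, the result is the optimality condition for $\rho_1\otimes\rho_2$ against every product. By linearity it extends to mixtures. For $\eta=0$ the gradient is $\log\sigma-\log\rho-1$, and the two inequalities are added instead. $\square$

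\medskip
The converse occupies Sections 3.1--3.5. It uses Axiom 3 only when $C_1$ and $C_2$ are line segments.

\subsection{Consistency for two subsystems}

Let $S$ be an entropy that satisfies the axioms. We write $A=(\rho,\sigma)$ for a pair of positive definite operators, and call the pair \emph{normalized} if both are states. The operations $tA$, $A\oplus B$ and $A\otimes B$ act on both entries. Hermitian operators $X$ and $X'$ are called orthogonal if $\tr XX'=0$.

Define the Hermitian gradient $g_A=g(\rho,\sigma)$ by $\delta S=\tr g_A\,\delta\rho$, and its mean by $m_A=\tr\rho\,g_A$. By Axiom 2 the gradient is covariant under unitaries. Moreover,
\begin{equation}
g_{tA}=g_A\quad\text{and}\quad g_{A\oplus B}=g_A\oplus g_B~.\label{blocks}
\end{equation}
In the second identity the diagonal blocks come from Axiom 1, and the others vanish by covariance under $1\oplus(-1)$.

Let $[y]$ denote the one-dimensional pair $(y,1)$, and put $\phi(y)=g_{[y]}$. Subtracting a multiple of $\tr\rho$ from $S$, we arrange that $\phi(1)=0$. If $\phi$ vanished identically, all diagonal states would tie for a diagonal prior, contrary to (b). So we may fix $y_0$ with $z=\phi(y_0)\neq0$.

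\medskip\noindent\textbf{Lemma 1.} \emph{Let $A$ and $B$ be normalized pairs whose gradients are not multiples of the identity. If $w$ is orthogonal to $g_A-m_A$ and $w'$ is orthogonal to $g_B-m_B$, then $w\otimes w'$ is orthogonal to $g_{A\otimes B}-m_{A\otimes B}$.}

\subsubsection*{Proof}

Along a segment of states, $S$ never falls below the smaller of its two endpoint values. Otherwise, by continuity, there would be a subsegment on which the maximum is attained at both ends, contrary to (b).

Write $A=(\rho,\sigma)$ and $w=(\tr w)\rho+h$. Then $h$ is orthogonal to $1$ and to $g_A$. For small $\delta>0$ the segment $C=\{\rho+sh:|s|\leq\delta\}$ is a constraint, and we claim that its posterior is $\rho$. Suppose that some $\tau\in C$ had larger entropy than $\rho$. Since $g_A$ is not a multiple of the identity, the same would be true of a nearby state $\tau'$ with $\tr(\tau'-\rho)g_A<0$. On the segment from $\rho$ to $\tau'$ the entropy would then fall below both endpoint values, which is impossible.

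Define $\rho'$, $h'$ and $C'$ in the same way for $B$ and $w'$. By Axiom 3, $\rho\otimes\rho'$ is the maximizer in $C\boxtimes C'$. This set contains
\begin{equation}
\rho\otimes\rho'\pm\delta\,h\otimes\rho'~,\qquad \rho\otimes\rho'\pm\delta\,\rho\otimes h'~,\qquad \rho\otimes\rho'\pm\delta^2h\otimes h'~.
\end{equation}
The last two points are the averages of $(\rho+\delta h)\otimes(\rho'\pm\delta h')$ and $(\rho-\delta h)\otimes(\rho'\mp\delta h')$. Therefore the traceless operators $h\otimes\rho'$, $\rho\otimes h'$ and $h\otimes h'$ are orthogonal to $g_{A\otimes B}$, and hence to $g_{A\otimes B}-m_{A\otimes B}$. The operator $\rho\otimes\rho'$ is orthogonal to the latter by the definition of the mean. The lemma follows by expanding $w\otimes w'$. $\square$

\medskip
Locality turns this into a law for combining gradients.

\medskip\noindent\textbf{Lemma 2.} \emph{There is a real constant $\kappa$ such that, for all pairs $A$ and $B$,}
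\begin{equation}
g_{A\otimes B}=g_A\otimes1+1\otimes g_B+\kappa\,g_A\otimes g_B~.\label{law}
\end{equation}

\subsubsection*{Proof}

By eq.(\ref{blocks}) we may enlarge $A$ and $B$, so assume that each contains the block $E=[1]\oplus[y_0]$. Then neither gradient is a multiple of the identity.

Any pair can be \emph{completed} to a normalized one. Take a small multiple of it, adjoin a normalized pair $N$, and rescale the two entries of $N$ to restore unit traces. As the multiple tends to zero, the mean of the completion tends to $m_N$. We apply Lemma 1 to completions of $A$ and $B$, with $w$ and $w'$ supported on the original spaces. There are two cases.

\emph{Case 1: some normalized pair has nonzero mean.} Since $m_{[1]}=0$, the pair $B$ has two completions with different means $m_1$ and $m_2$. Let $h$ be orthogonal to $1$ and $g_A$. By Lemma 1 the linear functional
\[
w'\mapsto\tr\,(h\otimes w')\,g_{A\otimes B}
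\]
vanishes on the hyperplane orthogonal to $g_B-m_1$ and on the hyperplane orthogonal to $g_B-m_2$. These hyperplanes are distinct, so the functional is zero. The same argument applies with $A$ and $B$ exchanged. Consequently
\[
g_{A\otimes B}=c_0+c_1\,g_A\otimes1+c_2\,1\otimes g_B+c_3\,g_A\otimes g_B~.
\]
Restricting to the block $E\otimes E$ gives $c_0=0$, $c_1=c_2=1$ and $c_3=(\phi(y_0^2)-2z)/z^2$. The last number does not depend on $A$ or $B$, and we call it $\kappa$.

\emph{Case 2: every normalized pair has zero mean.} The mean is additive under $\oplus$ and satisfies $m_{tA}=tm_A$, so it vanishes whenever $\tr\rho=\tr\sigma$. Any pair can be brought to equal traces by adjoining a multiple of $[2]$ or of $[1/2]$. It follows that $m_A=k(\tr\rho-\tr\sigma)$ with $k=m_{[2]}$. Here $k\neq0$, because $m_{[y_0]}=y_0z\neq0$.

Put $b_A=1-g_A/k$. This is the gradient of $\Psi=\tr\rho-S/k$, and $\tr\rho\,b_A=\tr\sigma$. Integrating along a ray gives $\Psi[y\rho,\sigma]=\Psi[\rho,\sigma]+(\tr\sigma)\log y$. Differentiating in $\rho$, we get
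\begin{equation}
b_{A\otimes[y]}=b_A/y=b_A\otimes b_{[y]}~.\label{ray}
\end{equation}
Let $\Delta=b_{A\otimes B}-b_A\otimes b_B$. Suppose that $w$ is orthogonal to $g_A$ and $w'$ to $g_B$. Lemma 1 gives $\tr(w\otimes w')b_{A\otimes B}=\tr w\tr w'$, and $\tr(w\otimes w')(b_A\otimes b_B)$ has the same value. So $\Delta$ is orthogonal to $w\otimes w'$.

Let $e$ denote the projector onto the block $[y_0]$ in either factor. By eq.(\ref{ray}), $\Delta$ is also orthogonal to $X\otimes e$ and to $e\otimes X$ for every Hermitian $X$. Since $\tr e\,g_A=\tr e\,g_B=z\neq0$, these three kinds of operators span all Hermitian operators. Hence $\Delta=0$, which is eq.(\ref{law}) with $\kappa=-1/k$. $\square$

\medskip
In one dimension eq.(\ref{law}) reads $\phi(yy')=\phi(y)+\phi(y')+\kappa\phi(y)\phi(y')$. If $\kappa=0$, then $\phi$ is a multiple of the logarithm. Otherwise $1+\kappa\phi$ is continuous, multiplicative and equal to $1$ at $y=1$, so it is a power $y^\eta$. In both cases
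\begin{equation}
\phi(y)=c\,\frac{1-y^\eta}{\eta}~,\qquad\kappa=-\frac{\eta}{c}~,
\end{equation}
where $c\neq0$ and the first formula means $-c\log y$ at $\eta=0$.

If $c$ were negative, $S$ would be strictly convex on diagonal states. A diagonal segment centered on the uniform qubit prior would then have two maximizers. So $c>0$, and we rescale $S$ to make $c=1$. This recovers the classical family of \cite{CG}, with one value of $\eta$ for all systems.

For $\eta\neq0$ define from now on
\begin{equation}
b=1-\eta g~,\qquad\Psi=\tr\rho-\eta S~.
\end{equation}
Then $b$ is the gradient of $\Psi$ in $\rho$. It equals $(\rho\sigma^{-1})^\eta$ on commuting pairs, and it satisfies
\begin{equation}
b_{A\otimes B}=b_A\otimes b_B~,\quad\text{in particular}\quad b(y\rho,\sigma)=y^\eta\,b(\rho,\sigma)~.\label{mult}
\end{equation}
For $\eta=0$ we have $g_{A\otimes B}=g_A\otimes1+1\otimes g_B$, and $g=\log\sigma-\log\rho$ on commuting pairs.

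\subsection{Consistency for many identical subsystems}

Each continuous symmetry of the prior yields a conservation law for the gradient. Copies of a system have extra symmetries, the permutations, and these give infinitely many laws for a single copy. The device of reading powers of a matrix from a cyclic permutation is standard. Permutation symmetry of supporting functionals on tensor powers also plays a part in \cite{Roy}.

\medskip\noindent\textbf{Lemma 3.} \emph{Let $f$ be a real polynomial. Put $M=f(b\rho)$ if $\eta\neq0$, and $M=f(\rho)\,g$ if $\eta=0$. Then $\tr Y(M-M^\dagger)=0$ for every operator $Y$ that commutes with $\sigma$.}

\subsubsection*{Proof}

For Hermitian $Y$, Axiom 2 says that $S[e^{itY}\rho e^{-itY},\sigma]$ does not depend on $t$. Therefore $\tr Y[\rho,g]=0$. By linearity this holds for every $Y$ that commutes with $\sigma$.

Let $\pi$ be the cyclic shift of $n$ copies for which $\tr\pi(X_1\otimes\cdots\otimes X_n)=\tr X_1\cdots X_n$. The operator $\pi(Y\otimes1\otimes\cdots\otimes1)$ commutes with $\sigma^{\otimes n}$, so we can apply the identity just proved to it and to the pair $A^{\otimes n}$. For $\eta\neq0$, eq.(\ref{mult}) gives
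\[
\tr Y\big((\rho b)^n-(b\rho)^n\big)=0~.
\]
For $\eta=0$, additivity of $g$ gives
\[
0=\sum_{j=1}^n\tr Y\rho^{j-1}[\rho,g]\rho^{n-j}=\tr Y[\rho^n,g]~.
\]
Real linear combinations of these identities prove the lemma. $\square$

\medskip
By unitary invariance we take $\sigma$ diagonal on $\mathbb{C}^d$. We use Lemma 3 both for $\sigma$ and for the doubled prior $\sigma\oplus\sigma$. A vector of the doubled space is written $U=(U',U'')$, and an operator on it has blocks $M_{11},M_{12},M_{21},M_{22}$. The three consequences that we need are:

\begin{itemize}
\item[(i)] For the prior $\sigma$: if $M=uv^\dagger$ and no component of $u$ vanishes, then $v=Ru$ with $R$ real and diagonal.
\item[(ii)] For the prior $\sigma\oplus\sigma$: the matrices $M_{21}$ and $(M_{12})^\dagger$ have the same diagonal.
\item[(iii)] For the prior $\sigma\oplus\sigma$: if $M=UV^\dagger$ and no component of $U'$ vanishes, then $V=(R\oplus R)U$ with $R$ real and diagonal.
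\end{itemize}

\noindent For (i), take $Y$ diagonal, which shows that each $u_kv_k^*$ is real. For (ii), note that $\sigma\oplus\sigma$ is a multiple of the identity on the plane spanned by the two copies of the $k$th basis vector. Any $Y$ supported on that plane is allowed, so the $2\times2$ compression of $M$ to the plane is Hermitian. For (iii), this compression has the form $\xi\zeta^\dagger$ with $\xi\neq0$, and such a matrix is Hermitian only if $\zeta$ is a real multiple of $\xi$.

\subsection{Noncommuting states: $\eta\neq0,-1$}

We now prove that the unknown $b$ is given by eq.(\ref{bsand}). The idea is to couple an arbitrary $\rho$ weakly to one suitable reference. The conservation laws then transfer a property of the reference to $\rho$.

The operator $b\rho$ is self-adjoint for the inner product $u^\dagger\rho\,u'$. It is therefore diagonalizable with real spectrum, and its spectral projectors are real polynomials in it. If $u$ is an eigenvector for a simple eigenvalue, the projector is $u(\rho u)^\dagger/(u^\dagger\rho u)$.

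Call $\rho_0>0$ a \emph{reference} for the diagonal prior $\sigma$ if the following hold:
\begin{itemize}
\item $W_0=b(\rho_0,\sigma)\rho_0$ has $d$ distinct nonzero eigenvalues;
\item no component of any of its eigenvectors $u_1,\dots,u_d$ vanishes;
\item the real diagonal matrices $R_i$ with $\rho_0u_i=R_iu_i$, which exist by (i), are positive definite.
\end{itemize}

\noindent\textbf{Lemma 4.} \emph{If $\sigma$ has a reference, then eq.(\ref{bsand}) holds for this $\sigma$ and all $\rho>0$.}

\subsubsection*{Proof}

Let $v_i=\rho_0u_i$, normalized so that $v_i^\dagger u_j=\delta_{ij}$. Fix $\rho>0$ and put $W=b(\rho,\sigma)\rho$. We first show that
\begin{equation}
R_1W=W^\dagger R_1~.\label{key}
\end{equation}
Replacing $\rho$ by $y\rho$ multiplies $W$ by $y^{\eta+1}$ and does not affect this claim. Since $\eta\neq-1$, we can choose a small $y$ for which $W$ and $W_0$ have no common eigenvalue and every $R_i-\rho$ is invertible. Assume that this has been done.

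For a $d\times d$ matrix $Z$ and small $\epsilon>0$, consider the prior $\sigma\oplus\sigma$ and the positive definite operator
\begin{equation}
\hat\rho=\begin{pmatrix}\rho_0&\epsilon Z^\dagger\\ \epsilon Z&\rho\end{pmatrix}.\label{double}
\end{equation}
As $\epsilon\to0$, the operator $\hat W=b(\hat\rho,\sigma\oplus\sigma)\hat\rho$ tends to $W_0\oplus W$. So it has $d$ simple eigenvalues that tend to those of $W_0$, with eigenvectors $U_i\to(u_i,0)$. Put $V_i=\hat\rho\,U_i$, which tends to $(v_i,0)$.

Applying (iii) to the corresponding projectors gives $V_i=(R_i^\epsilon\oplus R_i^\epsilon)U_i$. The upper half of this equation shows that $R_i^\epsilon\to R_i$. The lower half reads $\epsilon ZU_i'+\rho\,U_i''=R_i^\epsilon U_i''$. Hence
\begin{equation}
U_i''=\epsilon x_i+o(\epsilon)~,\qquad V_i''=\epsilon R_ix_i+o(\epsilon)~,\qquad x_i=(R_i-\rho)^{-1}Zu_i~.
\end{equation}
The $u_i$ form a basis, so we can choose $Z$ to make $x_1$ any prescribed vector $x$, with $x_i=0$ for $i>1$.

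Let $F$ be $\hat W$ with these $d$ eigenvalues replaced by zero. It is a real polynomial in $\hat W$, it tends to $0\oplus W$, and it satisfies $FU_i=0$ and $F^\dagger V_i=0$. The lower halves of these equations are
\[
F_{21}U_i'=-F_{22}U_i''~,\qquad (F_{12})^\dagger V_i'=-(F_{22})^\dagger V_i''~.
\]
The vectors $U_i'$ and $V_i'$ tend to the dual bases $u_i$ and $v_i$. Therefore
\begin{equation}
F_{21}=-\epsilon\,Wx\,v_1^\dagger+o(\epsilon)~,\qquad (F_{12})^\dagger=-\epsilon\,W^\dagger R_1x\,u_1^\dagger+o(\epsilon)~.
\end{equation}
By (ii) these matrices have the same diagonal. Since $v_1=R_1u_1$ and no component of $u_1$ vanishes, it follows that $R_1Wx=W^\dagger R_1x$. As $x$ is arbitrary, eq.(\ref{key}) is proved.

The matrix $R=R_1$, with diagonal entries $r_k>0$, does not depend on $\rho$. Change variables to $X=R^{-1/2}\rho R^{-1/2}$ and let $G(X)=\Psi[\rho,\sigma]$. The gradient of $G$ is $R^{1/2}bR^{1/2}$, and eq.(\ref{key}) gives
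\[
[R^{1/2}bR^{1/2},X]=R^{-1/2}(R\,b\rho-\rho\,bR)R^{-1/2}=0~.
\]
So $G$ is constant along unitary orbits, and depends only on the eigenvalues $\nu_k$ of $X$. For diagonal $X$ the operators $\rho$ and $\sigma$ commute, and integrating the known gradient gives
\begin{equation}
G(X)=\text{const}+\frac{1}{\eta+1}\sum_k r_k^{\eta+1}\sigma_k^{-\eta}\,\nu_k^{\eta+1}~.
\end{equation}
This expression must be symmetric in the $\nu_k$, so $r_k^{\eta+1}\sigma_k^{-\eta}$ does not depend on $k$. Thus $R=t\sigma^{-2\gamma}$ for some $t>0$, and $tX=\sigma^\gamma\rho\,\sigma^\gamma$. We conclude that
\[
\Psi[\rho,\sigma]=\text{const}+\frac{\tr(\sigma^\gamma\rho\,\sigma^\gamma)^{\eta+1}}{\eta+1}~,
\]
and the gradient of this function is eq.(\ref{bsand}). $\square$

\medskip
It remains to supply references. Let $\Sigma$ be the set of positive diagonal $\sigma$ for which eq.(\ref{bsand}) holds for all $\rho$. It contains the identity, which commutes with every $\rho$. By continuity it is closed among the positive diagonal matrices.

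To see that $\Sigma$ is open, take $\sigma\in\Sigma$. Choose $X>0$ with distinct eigenvalues $\nu_i$ and with eigenvectors $\xi_i$ that have no vanishing component, for example the Fourier basis. For $\rho_0=\sigma^{-\gamma}X\sigma^{-\gamma}$ we have
\begin{equation}
W_0=\sigma^\gamma X^{\eta+1}\sigma^{-\gamma}~,\qquad u_i=\sigma^\gamma\xi_i~,\qquad R_i=\nu_i\,\sigma^{-2\gamma}>0~.
\end{equation}
So $\rho_0$ is a reference for $\sigma$. Simple eigenvalues and their eigenvectors vary continuously, so $\rho_0$ remains a reference for all nearby diagonal priors. By Lemma 4 these priors belong to $\Sigma$.

The positive diagonal matrices form a connected set. Hence $\Sigma$ contains all of them, and eq.(\ref{bsand}) holds for all pairs.

\subsection{Noncommuting states: $\eta=0$}

Here we show that $g=\log\sigma-\log\rho$ for all pairs. The same weak coupling works, and a reference can be written down directly.

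\subsubsection*{Proof}

Choose $\rho_0>0$ with distinct eigenvalues $\lambda_i$ and orthonormal eigenvectors $u_i$ that have no vanishing component. Applying (i) to the spectral projectors of $\rho_0$ gives $g(\rho_0,\sigma)u_i=R_iu_i$ with $R_i$ real and diagonal. Abbreviate $u=u_1$ and $R=R_1$.

Let $\rho>0$ have none of the $\lambda_i$ as an eigenvalue, and put $g=g(\rho,\sigma)$ and $\Lambda=\lambda_1-\rho$. In eq.(\ref{double}) take $Z=\Lambda x\,u^\dagger$ for an arbitrary vector $x$, and let $\hat g=g(\hat\rho,\sigma\oplus\sigma)$. Then $\hat g\to g(\rho_0,\sigma)\oplus g$ as $\epsilon\to0$.

The operator $\hat\rho$ has eigenvectors $U_i\to(u_i,0)$ with simple eigenvalues. The lower half of the eigenvalue equation gives $U_1''=\epsilon x+o(\epsilon)$, and $U_i''=o(\epsilon)$ for $i>1$. By (iii), $\hat gU_i=(R_i^\epsilon\oplus R_i^\epsilon)U_i$, and again $R_i^\epsilon\to R_i$. The lower halves of these equations, $\hat g_{21}U_i'=(R_i^\epsilon-\hat g_{22})U_i''$, give
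\[
\hat g_{21}=\epsilon\,(R-g)\,x\,u^\dagger+o(\epsilon)~.
\]
Consequently
\begin{align*}
[\hat\rho,\hat g]_{21}&=\epsilon Z\hat g_{11}+\rho\,\hat g_{21}-\hat g_{21}\rho_0-\epsilon\,\hat g_{22}Z\\
&=\epsilon\,\big(\Lambda x\,u^\dagger R-\Lambda(R-g)x\,u^\dagger-g\Lambda x\,u^\dagger\big)+o(\epsilon)~.
\end{align*}
By (ii), with $M=\hat\rho\hat g$, the diagonal of this matrix vanishes. The matrices $\Lambda xu^\dagger R$ and $R\Lambda xu^\dagger$ have the same diagonal, and no component of $u$ is zero. Therefore $[R-g,\Lambda]x=0$ for every $x$. Thus $g(\rho,\sigma)-R$ commutes with $\rho$, and by continuity this holds for all $\rho>0$.

It follows that $S[\rho,\sigma]-\tr R\rho$ depends only on the eigenvalues $p_k$ of $\rho$. For diagonal $\rho$ it equals
\[
\text{const}+\sum_k(p_k-p_k\log p_k)+\sum_kp_k(\log\sigma_k-r_k)~,
\]
where the $r_k$ are the diagonal entries of $R$. Symmetry in the $p_k$ forces $R-\log\sigma$ to be a multiple of the identity. Hence $S=S_0+\tr\rho+\text{const}$, with a constant that may depend on $\sigma$. $\square$

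\subsection{The value $\eta=-1$ is excluded}

Classically, $\eta=-1$ gives the relative entropy with its arguments exchanged. We show that it has no smooth quantum version that satisfies the axioms. This is the only place where derivatives with respect to the prior, or second derivatives, are used.

\subsubsection*{Proof}

Suppose that $\eta=-1$. By eq.(\ref{mult}), $\Psi[y\rho,\sigma]-\Psi[\rho,\sigma]$ has zero gradient in $\rho$. Its derivative in $y$ at $y=1$, which is $\tr\rho\,b$, is therefore independent of $\rho$. Setting $\rho=\sigma$ gives $\tr\rho\,b=\tr\sigma$.

Now let $d=2$. The antisymmetric subspace splits off from $A\otimes A$ as the one-dimensional pair $(\det\rho,\det\sigma)$, and $b\otimes b$ acts on it as $\det b$. So $\det b=\det\sigma/\det\rho$. The Hermitian matrix $T=\rho^{1/2}b\,\rho^{1/2}$ thus has the same trace and determinant as $\sigma$, and hence the same eigenvalues. Take
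\[
\rho=\begin{pmatrix}e^{t}&0\\0&e^{-t}\end{pmatrix},\qquad\sigma=1+sK~,\qquad K=\begin{pmatrix}0&1\\1&0\end{pmatrix},
\]
with $t\neq0$. Then $(T-1)/s$ has eigenvalues $\pm1$, and so does $\partial_sT$ at $s=0$.

This derivative can also be computed directly. By covariance, the gradient of $\Psi$ with respect to $\sigma$ at $\sigma=1$ is diagonal in any eigenbasis of $\rho$. Its entries can be read from the commuting formula $\Psi=\sum_k\sigma_k\big(\log(p_k/\sigma_k)+\text{const}\big)$, so it equals $\log\rho$ plus a constant. By the equality of mixed partial derivatives, $\partial_sb$ at $s=0$ is the gradient in $\rho$ of $\tr K\log\rho$. At our $\rho$ this gradient is
\[
\frac{\log e^t-\log e^{-t}}{e^t-e^{-t}}\,K=\frac{t}{\sinh t}\,K~.
\]
Since $\rho^{1/2}K\rho^{1/2}=K$, the eigenvalues of $\partial_sT$ at $s=0$ are $\pm t/\sinh t$. These differ from $\pm1$, a contradiction. $\square$

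\medskip
We can now finish the proof of the Theorem. We have shown that $\eta\neq-1$ and that, after our normalizations, $S-S_\eta-\tr\rho/(\eta+1)$ has zero gradient in $\rho$. It therefore equals its value at $\rho=\sigma$, which is a multiple of $\tr\sigma$ by Axioms 1 and 2. Undoing the normalizations gives eq.(\ref{main}). $\square$

\medskip
The exclusion of $\eta=-1$ bears on distances to convex sets, where one minimizes over the \emph{second} argument. For Umegaki's entropy such distances are known not to be additive \cite{BRT}. No smooth substitute avoids this.

\medskip\noindent\textbf{Corollary 1.} \emph{Let $D(\rho\|\sigma)$ be twice continuously differentiable, obey Axioms 1 and 2, and equal $\tr\rho(\log\rho-\log\sigma)$ on commuting pairs. Suppose that, for every state $\rho$, it has a unique minimizer $\sigma$ in every constraint. Then there are states $\rho_1,\rho_2$ and segments $C_1,C_2$ such that the minimizer of $D(\rho_1\otimes\rho_2\|\,\cdot\,)$ in $C_1\boxtimes C_2$ is not the product of the separate minimizers.}

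\medskip\noindent Otherwise $S[\sigma,\rho]=-D(\rho\|\sigma)$ would be an entropy with $\eta=-1$ that satisfies Axiom 3 for segments, which we have shown to be impossible.

Smoothness in the prior cannot simply be omitted from the Theorem. Let $s_1>\dots>s_n$ be the distinct eigenvalues of $\sigma$, and put $s_{n+1}=0$. Let $\rho_{(k)}$ be the compression of $\rho$ to the first $k$ eigenspaces. Consider
\begin{equation}
S^\star[\rho,\sigma]=\sum_k(s_k-s_{k+1})\log\det\rho_{(k)}-\tr\sigma\log\sigma~,
\end{equation}
an expression of a kind that appears as a limit in \cite{AD}. It is smooth and strictly concave in $\rho$.

Write the block Cholesky factorization $\rho=L\Theta L^\dagger$, where $\Theta$ commutes with $\sigma$ and $L-1$ maps each eigenspace of $\sigma$ into those with smaller eigenvalues. Then $S^\star=\tr\sigma(\log\Theta-\log\sigma)$, and its gradient is the positive operator $(L^{-1})^\dagger\sigma\Theta^{-1}L^{-1}$. The factorization respects direct sums and tensor products. So $S^\star$ satisfies Axioms 1 and 2, and it satisfies Axiom 3 by the argument given for $S_\eta$. On commuting pairs it has $\eta=-1$.

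\subsection{The value of $\eta$}

The experimental argument of \cite{CG} can now be applied. The Theorem extends its reach from the uniform prior to every prior.

\medskip\noindent\textbf{Corollary 2.} \emph{Let $S$ be as in the Theorem. Each of the following conditions implies that $\eta=0$, so that $S$ ranks states as Umegaki's entropy does for all priors.}
\begin{itemize}
\item[(1)] \emph{For one Hamiltonian $H$ with at least three distinct eigenvalues and one $\beta\neq0$, the Gibbs state $e^{-\beta H}/\tr e^{-\beta H}$ maximizes $S$, relative to the uniform prior, among the states with its mean energy.}
\item[(2)] \emph{For one choice of states $\rho_1\neq\sigma_1$ and $\rho_2\neq\sigma_2$, the product $\rho_1\otimes\rho_2$ maximizes $S[\,\cdot\,,\sigma_1\otimes\sigma_2]$ among all states with marginals $\rho_1$ and $\rho_2$.}
\end{itemize}

\subsubsection*{Proof}

Suppose that $\eta\neq0$. In case (1), stationarity makes $b\propto e^{-\eta\beta H}$ an affine function of $H$. But a strictly convex function cannot agree with an affine one at three points.

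In case (2), stationarity gives $(\tr hb_1)(\tr h'b_2)=0$ for all traceless Hermitian $h$ and $h'$. So one of the $b_i$ is a multiple of the identity. Then $\rho_i$ is the unconstrained maximizer among states, which is $\sigma_i$. This is a contradiction. $\square$

\section{Bayes updating}

In \cite{CG} Bayes' rule is obtained from ME by expressing the data as a constraint. The quantum version of such data is the statement that the system lies in the range of a projector $\Pi\neq0,1$, that is, $\rho=\Pi\rho\Pi$. The usual prescription is L\"uders' rule,
\begin{equation}
\rho_{\text{L}}=\frac{\Pi\sigma\Pi}{\tr\Pi\sigma}~.
\end{equation}
The candidates are now singular. For $\eta<-1$ all of them have entropy $-\infty$, and none is selected. For $\eta>-1$ the entropy $S_\eta$ extends to them by continuity, and we use this extension.

\medskip\noindent\textbf{Corollary 3.} \emph{Let $\eta>-1$ and $s=-\eta/(\eta+1)$. The maximizer of $S_\eta[\,\cdot\,,\sigma]$ among density matrices supported in the range of $\Pi$ is $\sigma_\Pi/\tr\sigma_\Pi$, where}
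\begin{equation}
\sigma_\Pi=(\Pi\sigma^s\Pi)^{1/s}\quad(\eta\neq0)~,\qquad\sigma_\Pi=\exp(\Pi\log\sigma\,\Pi)\quad(\eta=0)~,
\end{equation}
\emph{and the functions are evaluated on the range of $\Pi$. This posterior agrees with L\"uders' rule for all $\sigma$ and $\Pi$ if and only if $\eta=-1/2$.}

\subsubsection*{Proof}

Let $\rho=\Pi\rho\Pi$. For $\eta\neq0$ we have $s=2\gamma$, and the nonzero eigenvalues of $\sigma^\gamma\rho\,\sigma^\gamma$ are those of $\rho^{1/2}(\Pi\sigma^s\Pi)\rho^{1/2}$. For $\eta=0$ we have $\tr\rho\log\sigma=\tr\rho\log\sigma_\Pi$. In both cases $S_\eta[\rho,\sigma]=S_\eta[\rho,\sigma_\Pi]$, where the right side is computed on the range of $\Pi$. This function is strictly concave, and its gradient at $\sigma_\Pi/\tr\sigma_\Pi$ is a multiple of the identity. That state is therefore the maximizer.

For $s=1$, that is $\eta=-1/2$, the result is L\"uders' rule. For the converse, take a diagonal $\sigma$ in three dimensions with entries $\sigma_1\neq\sigma_2$ and $\sigma_3$. Let the range of $\Pi$ be spanned by $(1,1,0)$ and $(0,0,1)$. The eigenvalues of $\sigma_\Pi$ are then $\sigma_3$ and the power mean of order $s$ of $\sigma_1$ and $\sigma_2$. L\"uders' rule requires the arithmetic mean, and power means of unequal numbers are strictly increasing in $s$. $\square$

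\medskip
When $\Pi$ commutes with $\sigma$, every $\eta>-1$ gives Bayes' rule. In general the rules differ. At $\eta=0$ we obtain the conditioning of Warmuth and Kuzmin \cite{WK}. At $\eta=-1/2$ the entropy is an increasing function of the fidelity $\tr(\sigma^{1/2}\rho\,\sigma^{1/2})^{1/2}$, and it is well known that the L\"uders state maximizes the fidelity. Collapse rules have also been derived by minimizing Umegaki's divergence over its second argument \cite{HKK}, but by Corollary 1 that procedure violates Axiom 3.

Corollaries 2 and 3 together show that \emph{no entropy covered by the Theorem yields both the Gibbs states and L\"uders' rule}.

\section{Conclusions}

We have carried the program of Caticha and Giffin over to density matrices. The setting is that of twice continuously differentiable entropies that select a unique posterior, in finite dimensions and at full rank. Their consistency axiom was strengthened in one respect, by admitting mixtures of independent preparations. Together with locality and coordinate invariance, it then fixes the ordering of the operators completely. What remains is the sandwiched family, with one universal parameter $\eta\neq-1$.

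A single thermal state with three distinct energies sets $\eta=0$, and so selects Umegaki's entropy for all priors. L\"uders' rule instead sets $\eta=-1/2$ and selects the fidelity. Classically one entropy accounts for both statistical mechanics and Bayes' rule. Under these axioms the same is true in quantum theory only if conditioning means the rule $\exp(\Pi\log\sigma\,\Pi)$ rather than L\"uders' projection.

\begin{thebibliography}{99}

\bibitem{SJ} J. E. Shore and R. W. Johnson, IEEE Trans. Inf. Theory \textbf{26}, 26 (1980).

\bibitem{Skilling} J. Skilling, ``The axioms of maximum entropy,'' in \emph{Maximum-Entropy and Bayesian Methods in Science and Engineering} (Kluwer, 1988).

\bibitem{CG} A. Caticha and A. Giffin, ``Updating probabilities,'' arXiv:physics/0608185 (2006).

\bibitem{Karbelkar} S. N. Karbelkar, Pramana \textbf{26}, 301 (1986).

\bibitem{Uffink} J. Uffink, Stud. Hist. Phil. Mod. Phys. \textbf{26}, 223 (1995).

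\bibitem{Petz} D. Petz, Rep. Math. Phys. \textbf{23}, 57 (1986).

\bibitem{ML} M. M\"uller-Lennert, F. Dupuis, O. Szehr, S. Fehr and M. Tomamichel, J. Math. Phys. \textbf{54}, 122203 (2013).

\bibitem{WWY} M. M. Wilde, A. Winter and D. Yang, Commun. Math. Phys. \textbf{331}, 593 (2014).

\bibitem{AD} K. M. R. Audenaert and N. Datta, J. Math. Phys. \textbf{56}, 022202 (2015).

\bibitem{Roy} P. Roy, ``Characterization of additive quantum R\'enyi divergences,'' arXiv:2612.50025.

\bibitem{Jaynes} E. T. Jaynes, Phys. Rev. \textbf{108}, 171 (1957).

\bibitem{Umegaki} H. Umegaki, Kodai Math. Sem. Rep. \textbf{14}, 59 (1962).

\bibitem{BS} V. P. Belavkin and P. Staszewski, Ann. Inst. H. Poincar\'e A \textbf{37}, 51 (1982).

\bibitem{Tomamichel} M. Tomamichel, \emph{Quantum Information Processing with Finite Resources} (Springer, 2016).

\bibitem{Matsumoto} K. Matsumoto, ``Reverse test and characterization of quantum relative entropy,'' arXiv:1010.1030.

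\bibitem{WGE} H. Wilming, R. Gallego and J. Eisert, ``Axiomatic characterization of the quantum relative entropy and free energy,'' arXiv:1702.08473.

\bibitem{Gour} G. Gour, ``A single physical principle determines quantum relative entropy,'' arXiv:2607.01712.

\bibitem{Vanslette} K. Vanslette, ``Entropic updating of probability and density matrices,'' arXiv:1710.09373.

\bibitem{RTT} R. Rubboli, R. Takagi and M. Tomamichel, Quantum \textbf{8}, 1492 (2024).

\bibitem{BRT} S. Beigi, R. Rubboli and M. Tomamichel, ``Additivity of quantum relative entropies as a single-copy criterion,'' arXiv:2507.05696.

\bibitem{Luders} G. L\"uders, Ann. Phys. (Leipzig) \textbf{8}, 322 (1951).

\bibitem{CMW} I. Couso, S. Moral and P. Walley, Risk, Decision and Policy \textbf{5}, 165 (2000).

\bibitem{WK} M. K. Warmuth and D. Kuzmin, Machine Learning \textbf{78}, 63 (2010).

\bibitem{HKK} F. Hellmann, W. Kami\'nski and R. P. Kostecki, ``Quantum collapse rules from the maximum relative entropy principle,'' arXiv:1407.7766.

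\end{thebibliography}

\end{document}
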